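\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Quantum Boosting without QRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A booster turns a learner with a small advantage $\gamma$ over random guessing into one with error~$\eps$. The quantum boosters of Izdebski and de Wolf~\cite{IW} and of Abbas, Chen, Nguyen and de Wolf~\cite{ACNW} need the training data in a memory that answers queries in superposition (QRAM). We remove this assumption and lower the complexity at the same time. For a weak learner of cost $W$ whose hypothesis class has VC-dimension~$d$, our booster makes one pass over a classical sample and uses
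$\tO(W/\gamma^2+d/(\sqrt{\eps}\gamma^3)+d/(\eps\gamma^2))$
operations in the ordinary circuit model. The last term is the size of the sample. For $\eps\leq\gamma^2$, boosting thus costs little more than running the weak learner and reading the data, and we give weak learners for which this is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

\subsection{Boosting}

Suppose we want to learn a function $f:\cX\to\{-1,1\}$ from examples $(x,f(x))$, where $x$ comes from an unknown distribution~$\cD$. We have a \emph{weak learner} $\cW$ of cost~$W$. Given examples from any distribution, it returns a \emph{base classifier} with error at most $1/2-\gamma$ under that distribution. A booster runs $\cW$ on a sequence of reweightings of the data, each stressing the examples that have been handled badly so far. It then combines the answers into a hypothesis with error at most $\eps$ under~$\cD$.

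Let $d$ be the VC-dimension of the class of base classifiers. AdaBoost~\cite{FS} runs for $\tO(1/\gamma^2)$ rounds on $m=\tO(d/(\eps\gamma^2))$ examples, and this sample size is essentially optimal~\cite{LR}. Every round touches every example, so the total cost is
\begin{equation}\label{eq:ada}
\tO\left(\frac{W}{\gamma^2}+\frac{d}{\eps\gamma^4}\right).
\end{equation}
A learner that takes $W$ steps writes at most $W$ bits, so it has fewer than $2^{W+1}$ possible outputs. After discarding the hypotheses that it never outputs, we may therefore assume $d\leq W$. We use this whenever we compare bounds.

\subsection{Quantum boosting}

Arunachalam and Maity~\cite{AM} introduced quantum boosting, with complexity $\tO(W^{1.5}\sqrt d/\gamma^{11})$ for constant~$\eps$. Izdebski and de Wolf~\cite{IW} started from Servedio's SmoothBoost~\cite{Ser} and obtained
\begin{equation}\label{eq:iw}
\tO\left(\frac{W}{\eps^{2.5}\gamma^4}+\frac{\sqrt d}{\eps^{3.5}\gamma^5}\right),
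\end{equation}
using $\tO(d/(\eps^3\gamma^2))$ examples and $O(1/(\eps\gamma^2))$ runs of~$\cW$. The best bound in the literature is that of the QuantumBoost algorithm of Abbas, Chen, Nguyen and de Wolf~\cite{ACNW}:
\begin{equation}\label{eq:acnw}
\tO\left(\frac{W}{\sqrt{\eps}\,\gamma^4}\right).
\end{equation}
All three boosters accept quantum weak learners, which expect quantum examples.

All three also assume that the sample is already stored in a QRAM, and that a superposition query to it costs about as much as one gate. This is a contested assumption~\cite{JR}. Simulating each query with ordinary gates multiplies its cost by about~$m$, which leaves these algorithms slower than AdaBoost. This raises the question whether quantum computers help with boosting when the data are in ordinary memory.

\subsection{Our results}

We give a booster for classical or quantum weak learners that uses no QRAM, either for the sample or for the base classifiers. Its complexity (Theorem~\ref{th:main}) is
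\begin{equation}\label{eq:ours}
\tO\left(\frac{W}{\gamma^2}+\frac{d}{\sqrt{\eps}\,\gamma^3}+\frac{d}{\eps\gamma^2}\right).
\end{equation}
It reads $\tO(d/(\eps\gamma^2))$ classical examples in one pass, and for constant confidence it runs $\cW$ only $O(\log(1/\eps)/\gamma^2)$ times. Its memory is polylogarithmic in~$1/\eps$. The bound compares with the earlier ones as follows.
\begin{itemize}
\item It is at most $\tO(W/(\eps\gamma^3))$, so it improves on Eq.~\eqref{eq:iw} polynomially in both $\gamma$ and $\eps$, in a weaker model.
\item Its first two terms are below Eq.~\eqref{eq:acnw} by a factor of at least~$1/\gamma$. The third is the size of the sample, which a QRAM algorithm must also load before it starts. If read-only QRAM access to the sample is granted, as in~\cite{IW,ACNW}, then the third term disappears (Corollary~\ref{cor:qram}).
\item For $\eps\leq\gamma^2$ it equals $\tO(W/\gamma^2+m)$, against $\tO(W/\gamma^2+m/\gamma^2)$ for AdaBoost. In this range there are weak learners for which no algorithm can beat Eq.~\eqref{eq:ours} by more than logarithmic factors (Theorem~\ref{th:lower}).
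\end{itemize}
The algorithm rests on three ideas.
\begin{itemize}
\item \emph{SmoothBoost tolerates crude weights.} One might expect to need the weights to precision~$\gamma$. We show that constant-factor errors are harmless if their distribution is fixed in advance, even though the same error stays in use for many adaptive rounds. This lets us maintain the weight of an example through all $O(1/\gamma^2)$ rounds with $\tO(1/\gamma)$ quantum evaluations of base classifiers.
\item \emph{Points can be routed to classifiers.} Those evaluations involve a superposition over the classifiers. We run many at once and sort the points by the classifier they ask for. A symmetry argument shows that no classifier gets too many requests.
\item \emph{Grover search needs to load the data only once.} To find hard examples in a block of $N$, we make $O(N)$ copies of the superposition over the block, at total cost $\tO(N)$. These copies suffice for all $\sqrt N$ reflections of the search.
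\end{itemize}
The result has some limits. Our final hypothesis is a majority of $O(\log(1/\eps))$ majorities, while \cite{IW,ACNW} output a single majority. We count gates, so idle qubits and long-range wires are free. For $\eps>\gamma^2$ we do not prove a matching lower bound.

\subsection{Related work}

Our weight function is a rescaling of Servedio's~\cite{Ser}. Reaching constant error first and boosting the result a second time goes back to Freund~\cite{Fre}. Amplitude amplification is used to find hard examples in~\cite{IW,ACNW} and by Salmon, Strelchuk and Gur~\cite{SSG}, in each case with coherent access to the data. Keeping a running sum through noisy sums over dyadic intervals is familiar from differential privacy~\cite{DNPR}.

Beals et al.~\cite{Beals} showed that sorting networks can answer many memory queries at once, and Kretschmer~\cite{Kre} studied the mass production of quantum states. Reflecting about a state by consuming copies of it is an instance of density matrix exponentiation~\cite{LMR,KLLOY}, which Huggins and McClean~\cite{HM} used for precomputation. Huggins, Khattar and Wiebe~\cite{HKW} applied mass production to data loading and amplitude amplification, and suggested combining it with density matrix exponentiation. Section~\ref{sec:filter} is such a combination.

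We turn a vote into a phase by the Taylor series method of Berry et al.~\cite{BCCKS}; see also~\cite{GAW}. Random shifts in phase estimation appear in~\cite{LW,ACGN}. The weak learner in our lower bound is a distribution-free relative of Oliveira's quadratic-phase learner for the uniform distribution~\cite{Oli}.

\section{Preliminaries}

The notation $\tO(\cdot)$ hides factors that are polylogarithmic in the parameters of the statement, including inverse error probabilities.

\subsection{PAC learning}

Let $\cX=\{0,1\}^b$, and let $\cC$ be a class of functions $f:\cX\to\{-1,1\}$. An \emph{example} is a pair $z=(x,y)$ with $y=f(x)$. We identify a distribution on points with the resulting distribution on examples.

\begin{definition}
An $(\eps,\delta)$-PAC learner for $\cC$ receives i.i.d.\ examples from $\cD$ and, for every $f\in\cC$ and every $\cD$, outputs with probability at least $1-\delta$ an $h$ such that $\Pr_{x\sim\cD}[h(x)\neq f(x)]\leq\eps$.
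\end{definition}

A \emph{quantum example} for a distribution $D$ is the state $\sum_x\sqrt{D(x)}\ket{x,f(x)}$. Measuring it gives a classical example, so the next definition covers classical learners too.

\begin{definition}[Weak learning]\label{def:weak}
Let $\gamma\in(0,1/2)$. A $\gamma$-weak learner for $\cC$, with cost $W$ and hypothesis class~$\cH$, uses at most $W$ quantum examples and $W$ elementary steps. For every $f\in\cC$ and every $D$, its output $h\in\cH$ satisfies
$\E_h\big[\Pr_{x\sim D}[h(x)\neq f(x)]\big]\leq1/2-\gamma$.
\end{definition}

This asks less than~\cite{IW,ACNW}, where every run must have advantage~$\gamma$.\footnote{A learner that has advantage $\gamma$ only with probability $2/3$ can be run $O(\log(1/\gamma))$ times, keeping the output that does best on $\tO(1/\gamma^2)$ further examples. This gives expected advantage $\gamma/2$ at cost $\tO(W+1/\gamma^2)$, and so adds $\tO(1/\gamma^4)$ to Eq.~\eqref{eq:ours}.} Throughout, $d\geq1$ is a known upper bound on the VC-dimension of~$\cH$.

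For a list $I=(h_1,\ldots,h_J)$ of base classifiers and a pair $z=(x,y)$, put
\[
s_I(z)=y\sum_{t=1}^J h_t(x).
\]
The \emph{vote} of a nonempty list is $g=\frac1J\sum_t h_t$, and its \emph{margin} on $z$ is $yg(x)$.

\subsection{How many examples certify a margin?}

We need two standard facts about VC classes.

\begin{theorem}[see \cite{BM,KP}]\label{th:vc}
There is a constant $C\geq1$ such that the following hold.
\begin{enumerate}
\item For all $x_1,\ldots,x_n$ and independent uniform signs $\sigma_i$, we have $\E\sup_{h\in\cH}|\sum_i\sigma_ih(x_i)|\leq C\sqrt{dn}$.
\item With probability at least $1-\delta$ over $n$ i.i.d.\ examples from a distribution $Q$, every vote $g$ satisfies
\[
\Pr_Q[yg(x)\leq\gamma/2]\leq\frac{|\{i:y_ig(x_i)<\gamma\}|}{n}+\frac{C}{\gamma}\sqrt{\frac dn}+C\sqrt{\frac{\log(2/\delta)}{n}}.
\]
\end{enumerate}
\end{theorem}

We also use symmetrization followed by the contraction lemma~\cite[Lemmas~26.2 and~26.9]{SB}, in the following form. Let $V\subseteq\mathbb{R}^n$ be finite, let $\xi_1,\ldots,\xi_n$ be independent, and let each function $\ell_i(\xi,v)$ be $1$-Lipschitz in~$v$. Then
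\begin{equation}\label{eq:contraction}
\E\sup_{v\in V}\sum_i\big(\ell_i(\xi_i,v_i)-\E\,\ell_i(\xi_i,v_i)\big)\leq2\,\E\sup_{v\in V}\sum_i\sigma_iv_i.
\end{equation}

\subsection{The circuit model and helpful quantum subroutines}

Our algorithm is a classical program that reads examples one by one and applies one- and two-qubit gates and measurements to a quantum register. For a base classifier $h$ that it knows classically, it may also apply the \emph{evaluation}
\[
\ket{x,c}\mapsto\ket{x,c\cdot h(x)},\qquad c\in\{-1,1\}.
\]
Any Boolean circuit for $h$ gives such a unitary. Unlike~\cite{IW,ACNW}, we do not assume an oracle that accepts a superposition of classifiers.

As in~\cite{IW}, handling one example has unit cost. An \emph{operation} is one evaluation, or at most $b$ gates or classical steps, and a \emph{word} is $b$ bits or qubits. A count of elementary gates is thus at most $b$ times our operation count, plus the cost of the evaluations. A subroutine has \emph{error} $\zeta$ if on every input its output is within trace distance $\zeta$ of the intended one. These errors add up under composition.

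\begin{theorem}[Batched lookup, after \cite{Beals}]\label{th:lookup}
There is a Boolean circuit of $\tO(n+B)$ operations that takes a table of $n$ key--value pairs with distinct keys, together with $B$ requested keys, and returns the value of each requested key ($0$ if it is absent). Keys and values may occupy $\tO(1)$ words.
\end{theorem}

\begin{proof}
Sort all $n+B$ records by key with a sorting network, placing each table entry before the requests for it. Scan the sorted list and copy each value into the requests that follow it with the same key. Then sort the records back to their original positions.
\end{proof}

By computing, copying the result and uncomputing, we can apply this circuit in superposition without leaving garbage.

\begin{theorem}[Many copies of a state]\label{th:copies}
Given distinct strings $z_1,\ldots,z_n$ of $\tO(1)$ words and a probability vector~$p$, we can prepare $B$ copies of $\sum_i\sqrt{p_i}\ket{z_i}$ with error $\zeta$ using $\tO(n+B)$ operations.
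\end{theorem}

\begin{proof}
Following Grover and Rudolph~\cite{GR}, build $\sum_i\sqrt{p_i}\ket i$ one qubit at a time, rotating each qubit by an angle that depends on the preceding ones. There are $O(n)$ angles, which we compute classically to $O(\log(nB/\zeta))$ bits. At each of the $\lceil\log_2n\rceil$ steps, one batched lookup fetches the angles for all $B$ copies and a second one erases them. Finally, look up $z_i$ under key~$i$, and erase $i$ by looking it up under key~$z_i$.
\end{proof}

\begin{theorem}[Phase estimation, see \cite{BHMT}]\label{th:pe}
Let $q'\leq q$ be powers of two and let $k\in\Z_q$. With $O(q')$ uses of the gate $\mathrm{diag}(1,e^{2\pi ik/q})$ and $O(\log^2q)$ other gates, we can output an element of $\Z_q$ that is within circular distance $q/q'$ of $k$ with probability at least $8/\pi^2$. If $q'=q$, the output is~$k$.
\end{theorem}

\section{SmoothBoost with noisy weights}\label{sec:classical}

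This section describes the booster in terms of ideal subroutines and contains no quantum computation. Section~\ref{sec:quantum} implements the subroutines.

\subsection{Reaching constant error}

The booster will see the sums $s_I(z)$ only through the following kind of estimate.

\begin{definition}
Let $0<\Delta\leq J$. A $(J,\Delta)$-estimator takes an example $z$ and a list $I$ of at most $J$ base classifiers, possibly empty. It returns $s_I(z)+\xi$, where $\xi$ is drawn afresh from a fixed distribution on $[-\Delta,\Delta]$ that depends on neither $z$ nor~$I$.
\end{definition}

Set
\[
\beta=\frac1{1280},\qquad\mu_0=\frac\beta{12},\qquad L=\left\lceil\frac2\gamma\right\rceil,\qquad\eta=\frac1{6L}.
\]
Let $R=2^H$ be the least power of two that is at least $144/(\mu_0\gamma)$, and let $T=RL=O(1/\gamma^2)$. For a sample $z_1,\ldots,z_n$ and a list $I$, define the \emph{score} of $z_i$ and the \emph{weight} of a score by
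\[
v_i(I)=\eta\big(s_I(z_i)-\gamma|I|\big),\qquad w(u)=\min(1,e^{-u}).
\]
Scores add when lists are concatenated, and a nonnegative score means margin at least~$\gamma$.

Algorithm~\ref{alg:inner} groups its $T$ rounds into $R$ \emph{epochs} of $L$ rounds, which form the leaves of a binary tree. Each node receives a vector $u$ of approximate scores. The first child of a node gets an estimate for the empty list, that is, pure noise. This is deliberate: it gives all nodes of the same height the same error distribution.

\begin{algorithm}[ht]
\caption{NoisySmoothBoost}\label{alg:inner}
\begin{algorithmic}[1]
\Require A $\gamma$-weak learner $\cW$ and examples $z_1,\ldots,z_n$.
\Ensure A vote $g$, or ``fail''.
\State Call \Call{Node}{$0^n,H$}. If this call returns, output ``fail''.
\Function{Node}{$u,j$}
\State $I\gets$ the empty list.
\If{$j\geq1$}
 \For{$c=1,2$}
  \State\label{st:estimate} For each $i$, get $\tilde s_i$ from the $(2^{j-1}L,\,6L/H)$-estimator on $z_i$ and $I$.
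  \State For each $i$, set $u'_i\gets u_i+\eta(\tilde s_i-\gamma|I|)$.
  \State Append the list \Call{Node}{$u',j-1$} to $I$.
 \EndFor
\Else
 \State Compute $\tilde\mu$ within $\mu_0/2$ of $\mu=\frac1n\sum_iw(u_i)$.
 \State\label{st:halt} If $\tilde\mu<3\mu_0/2$, \textbf{halt} and output the vote of all base classifiers found so far.
 \For{$t=1,\ldots,L$}
  \State\label{st:weak} Run $\cW$ on the distribution $D_i\propto w(u_i)\big(1-\sin(2v_i(I))\big)$; append its output to $I$.
 \EndFor
\EndIf
\State \Return $I$.
\EndFunction
\end{algorithmic}
\end{algorithm}

The factor $1-\sin(2v)$ in Step~\ref{st:weak} is chosen because a quantum computer can apply it without computing~$v$. The next three claims show that the output has good margins, that each epoch makes progress, and that the noise does not undo this progress.

\begin{claim}\label{cl:margin}
If Algorithm~\ref{alg:inner} halts in Step~\ref{st:halt}, then its vote $g$ satisfies $y_ig(x_i)\geq\gamma$ for all but at most $\beta n/2$ indices~$i$.
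\end{claim}

\begin{proof}
Each level of the tree adds an error of at most $\eta\cdot6L/H=1/H$. So at a leaf, $u_i$ is within $1$ of the score of $z_i$ under all classifiers found so far. At the first leaf this gives $\mu\geq1/e>2\mu_0$, so the algorithm does not halt with an empty list. When it does halt we have $\mu<2\mu_0$, and every example with negative score has weight at least $1/e$. There are at most $2e\mu_0n\leq\beta n/2$ such examples.
\end{proof}

We measure progress by the potential $\phi_0(u)=\int_u^\infty w(t)\,dt$. It is positive, decreasing and $1$-Lipschitz, and $\phi_0(-1)=2$.

\begin{claim}\label{cl:epoch}
Condition on the run up to a leaf with argument $u$ at which the algorithm does not halt. The list $I$ returned by that leaf satisfies
\[
\E\left[\frac1n\sum_i\big(\phi_0(u_i)-\phi_0(u_i+v_i(I))\big)\right]\geq\frac{\mu_0\gamma}{24}.
\]
\end{claim}

\begin{proof}
A round with output $h$ changes $v_i=v_i(I)$ by $e_i=\eta(y_ih(x_i)-\gamma)$. Since $|e_i|\leq3\eta/2$, we have $|v_i|\leq1/4$ throughout the epoch.

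Let $F(v)=\int_0^v(1-\sin2t)\,dt$. The function $\ln w$ is $1$-Lipschitz, so for $0\leq t\leq1/4$,
\[
\frac{w(u_i+t)}{w(u_i)}\geq e^{-t}\geq1-\sin2t,\qquad\frac{w(u_i-t)}{w(u_i)}\leq e^t\leq1+\sin2t.
\]
Integrating the first inequality when $v_i\geq0$ and the second when $v_i<0$ gives
\[
\phi_0(u_i)-\phi_0(u_i+v_i)\geq w(u_i)F(v_i).
\]
It therefore suffices to bound $\frac1n\sum_iw(u_i)F(v_i)$, which starts at~$0$.

Since $|F''|\leq2$, we have $F(v_i+e_i)\geq F(v_i)+F'(v_i)e_i-9\eta^2/4$. The distribution in Step~\ref{st:weak} is proportional to $w(u_i)F'(v_i)$, and Definition~\ref{def:weak} gives $\E\sum_iD_ie_i\geq\eta\gamma$. Also $F'(v_i)\geq1/2$ and $\eta\leq\gamma/12$. The expected increase in one round is therefore at least
\[
\mu\left(\frac{\eta\gamma}2-\frac{9\eta^2}4\right)\geq\frac{\mu\eta\gamma}4.
\]
Sum over the $L$ rounds, and use $\eta L=1/6$ and $\mu\geq\mu_0$.
\end{proof}

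The noise can move the potential by much more than this gain. We deal with that by using a different potential at each height of the tree.

\begin{claim}\label{cl:halt}
If $n\geq(CHR)^2d$, then on every sample of $n$ examples Algorithm~\ref{alg:inner} fails with probability at most~$1/2$.
\end{claim}

\begin{proof}
For the analysis, continue a run that halts by letting the current leaf and all later leaves return the empty list. Every node $A$ then has an argument $u^A$ and a score vector $v^A$ for the list it returns. If $A$ has height $j+1$ and children $A_1,A_2$, then
\begin{equation}\label{eq:children}
u^{A_1}=u^A+\xi^{A_1},\qquad u^{A_2}=u^A+v^{A_1}+\xi^{A_2},\qquad v^A=v^{A_1}+v^{A_2}.
\end{equation}
Given everything that precedes it, each of the two noise vectors has i.i.d.\ entries from a fixed distribution $\nu_j$ on $[-1/H,1/H]$.

Define $\phi_{j+1}(u)=\E_{\xi\sim\nu_j}\phi_j(u+\xi)$. Each $\phi_j$ is positive and $1$-Lipschitz, and $\phi_H(0)\leq\phi_0(-1)=2$. For a node $A$ of height $j$, put
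\[
G_A=\frac1n\sum_i\big(\phi_j(u_i^A)-\phi_j(u^A_i+v^A_i)\big).
\]
If $A$ is not the root, put also $\bar u^A=u^A-\xi^A$ and
\[
\bar G_A=\frac1n\sum_i\big(\phi_{j+1}(\bar u_i^A)-\phi_{j+1}(\bar u^A_i+v^A_i)\big).
\]
By Eq.~\eqref{eq:children}, every internal node has $G_A=\bar G_{A_1}+\bar G_{A_2}$. Hence
\begin{equation}\label{eq:telescope}
\sum_{A\text{ a leaf}}G_A=G_{\rm root}+\sum_{A\neq\rm root}(G_A-\bar G_A),\qquad G_{\rm root}\leq2.
\end{equation}

Fix a non-root node $A$ of height $j$, and condition on everything before $\xi^A$ is drawn. This fixes~$\bar u^A$. Let
\[
\ell_i(\xi,v)=\phi_j(\bar u_i^A+\xi)-\phi_j(\bar u_i^A+\xi+v).
\]
The vector $v^A$ may depend on $\xi^A$ in any way, but it lies in the finite set $V=\{v(I):|I|\leq2^jL\}$. So $n(G_A-\bar G_A)$ is at most the supremum on the left of Eq.~\eqref{eq:contraction}. With Theorem~\ref{th:vc} we get
\[
\E[G_A-\bar G_A]\leq\frac2n\,\E\sup_{v\in V}\sum_i\sigma_iv_i\leq\frac{2\eta\,2^jL}n\big(C\sqrt{dn}+\gamma\sqrt n\big)\leq2^jC\sqrt{\frac dn}.
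\]
There are $R/2^j$ nodes at each height $j<H$. The right-hand side of the identity in Eq.~\eqref{eq:telescope} thus has expectation at most $2+CHR\sqrt{d/n}\leq3$.

Let $X$ be the number of epochs that are really run. The other leaves have $G_A=0$, so Claim~\ref{cl:epoch} gives $\E[X]\cdot\mu_0\gamma/24\leq3$. Hence $\E[X]\leq R/2$. Failure means $X=R$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{From constant error to error $\eps$}\label{sec:outer}

Set $r=\lceil\log_2(4/\eps)\rceil$, $K=2r$ and $\kappa=\eps/(2K)$. We will construct votes $g_1,\ldots,g_K$ and output
\begin{equation}\label{eq:final}
h=\sign\left(\sum_{k=1}^K\sign(g_k)\right),
\end{equation}
with ties broken arbitrarily. Each vote $g$ comes with a randomized \emph{test}. Except with probability $1/(100K)$, the test rejects an example of margin at most $0$ and passes an example of margin above $\gamma/2$. In between, its rejection probability may be any fixed function of the example.

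Given an example $z$, run the tests independently and define $Y_0=2^{-r}$ and
\[
Y_k=\begin{cases}
Y_{k-1}&\text{if }Y_{k-1}\geq1,\\
4Y_{k-1}&\text{if $Y_{k-1}<1$ and the test of $g_k$ rejects }z,\\
Y_{k-1}/2&\text{otherwise.}
\end{cases}
\]
Let $\omega_k(z)=\E[Y_k\mathbf 1_{Y_k<1}\mid z]$. Since $Y_k$ is a power of two, $\omega_k(z)\leq1/2$. Define
\begin{equation}\label{eq:accept}
a_k(z)=\frac{\omega_k(z)+\kappa}2\in\left[\frac\kappa2,\frac12\right],\qquad Q_k(z)\propto a_k(z)\cD(z).
\end{equation}
The distribution $Q_k$ depends only on the first $k$ votes, and we will train $g_{k+1}$ on it.

\begin{claim}\label{cl:outer}
If $\Pr_{Q_k}[yg_{k+1}(x)\leq\gamma/2]\leq1/10$ for all $0\leq k<K$, then the hypothesis of Eq.~\eqref{eq:final} has error at most $\eps$ under~$\cD$.
\end{claim}

\begin{proof}
Fix the votes. Unless indicated otherwise, expectations are over $z\sim\cD$ and the tests. Let $\rho(z)$ be the probability that the test of $g_{k+1}$ rejects~$z$. Then $\E_{Q_k}[\rho]\leq1/10+1/100\leq1/7$, and so
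\[
\E[\omega_k\rho]\leq\E[(\omega_k+\kappa)\rho]\leq(\E[\omega_k]+\kappa)/7.
\]
It follows that
\[
\E[Y_{k+1}-Y_k]=\E\big[\omega_k\cdot(3\rho-(1-\rho)/2)\big]=\tfrac72\E[\omega_k\rho]-\tfrac12\E[\omega_k]\leq\kappa/2.
\]
Therefore $\E[Y_K]\leq2^{-r}+K\kappa/2\leq\eps/2$.

If $h$ errs on $z$, then at least $r$ votes have margin at most $0$ on~$z$. With probability at least $1/2$ all their tests reject. In that case $Y_K\geq1$, since either the process reached $1$ earlier or $Y_K\geq2^{-r}4^r2^{-r}=1$. So the error of $h$ is at most $2\E[Y_K]\leq\eps$.
\end{proof}

\section{Quantum boosting without QRAM}\label{sec:quantum}

We have to implement the estimators and tests, prepare the examples for~$\cW$, and draw examples from something close to~$Q_k$. All of these reach the base classifiers through one subroutine, which we describe first.

\subsection{Evaluating a vote on many registers}

For a list $I$ and a real number $\lambda$, define the unitary
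\[
P_{I,\lambda}:\ket{c,z}\mapsto e^{ic\lambda s_I(z)}\ket{c,z},\qquad c\in\{0,1\},\quad z\in\cX\times\{-1,1\}.
\]
Applying it separately to $B$ registers by computing $s_I$ takes about $B|I|$ evaluations. The next theorem replaces this product by a sum.

\begin{theorem}\label{th:phase}
If $|I|\leq J$ and $|\lambda|\leq1/J$, then $P_{I,\lambda}^{\otimes B}$ can be implemented with error $\zeta$ using $\tO(B+J)$ operations.
\end{theorem}

\begin{proof}
We may assume $I=(h_1,\ldots,h_J)$ with $J\geq1$. We implement $P_{I,\lambda/5}^{\otimes B}$ and repeat it five times. The circuit uses the input registers only as controls, so it suffices to bound the Euclidean error for each computational basis input.

\emph{One register.} Let $Z$ be the diagonal $3J\times3J$ matrix whose entries are $yh_1(x),\ldots,yh_J(x)$, followed by $J$ entries $+1$ and $J$ entries~$-1$. For the uniform superposition $\ket{\mathsf u}$ over $[3J]$ we have $a:=\bra{\mathsf u}Z\ket{\mathsf u}=s_I(z)/(3J)$. Put $\tau=3J\lambda/5$. The desired phase for $c=1$ is $e^{i\tau a}$, and $e^{|\tau|}<2$.

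Take $\ell=\Theta(\log(B/\zeta))$ \emph{index registers} and one more register, in the state
\[
\ket o=\left(\sum_{k=0}^\ell\sqrt{\frac{|\tau|^k}{2\,k!}}\,\ket k+\theta\ket{\mathrm{plus}}+\theta\ket{\mathrm{minus}}\right)\ket{\mathsf u}^{\otimes\ell},
\]
where $\theta\geq0$ makes the norm~$1$. Define a unitary $\mathsf S$ as follows. If the first register holds $k$, it applies $i\sign(\tau)Z$ to each of the first $k$ index registers. On the two extra basis states it multiplies by $+1$ and $-1$, respectively. Then
\[
\alpha:=\bra o\mathsf S\ket o=\frac12\sum_{k=0}^\ell\frac{(i\tau a)^k}{k!}=\frac12e^{i\tau a}+O(2^{-\ell}).
\]
With $\mathsf R=\mathrm{Id}-2\ket o\bra o$, expanding the product gives
\[
-\mathsf S\mathsf R\mathsf S^\dagger\mathsf R\mathsf S\ket o=2\alpha\ket o+(1-4|\alpha|^2)\,\mathsf S\ket o=e^{i\tau a}\ket o+O(2^{-\ell}).
\]
We prepare $\ket o$, apply this product controlled on $c$, and unprepare $\ket o$. A controlled $Z$ is done by computing the entry $Z_{tt}$ into an ancilla, applying a controlled sign, and uncomputing. Thus we need $O(\ell)$ \emph{requests} for an entry $Z_{tt}$, and $\tO(1)$ other gates.

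\emph{Requests are spread out.} Apply to one index register any permutation of $[3J]$ that preserves the diagonal of~$Z$. This fixes $\ket o$ and commutes with every step between the preparation and unpreparation of~$\ket o$. So at each request, indices with the same sign are equally likely. Each sign occurs at least $J$ times, and hence every index has probability at most~$1/J$.

Now run the $B$ circuits in lockstep. On a basis input they are in a product state. At each layer of $B$ requests, the number of requests for a given $t$ is therefore a sum of independent indicators with mean at most~$B/J$. By the Chernoff bound, for $\Lambda\geq6B/J$ this number exceeds $\Lambda$ with probability at most $2^{-\Lambda}$. The part of the state in which some $t\in[J]$ gets more than $\Lambda$ requests has norm at most $\sqrt{J2^{-\Lambda}}$.

\emph{Answering a layer of requests.} Let the requests be $(t_j,x_j)$ for $j\in[B]$. Those with $t_j>J$ have constant answers. For the others we use the following Boolean circuit.
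\begin{enumerate}
\item By sorting and scanning, compute the ranks $k_j=|\{j'\leq j:t_{j'}=t_j\}|$. The pairs $(t_j,k_j)$ are distinct.
\item Create a slot for each $(t,k)\in[J]\times[\Lambda]$. By Theorem~\ref{th:lookup}, fill each slot from the table with keys $(t_j,k_j)$ and values~$x_j$.
\item Evaluate $h_t$ on the contents of each slot $(t,k)$. The classifier of a slot is known classically.
\item By Theorem~\ref{th:lookup}, let request $j$ fetch the result of slot $(t_j,k_j)$, and multiply it by~$y_j$.
\end{enumerate}
This takes $\tO(B+J\Lambda)$ operations. Its reversible version agrees with the ideal layer on every basis state in which no $t\in[J]$ has more than $\Lambda$ requests. Replacing all the ideal layers therefore changes the final state by $O(\ell\sqrt{J2^{-\Lambda}})$. The total error is $O(B2^{-\ell}+\ell\sqrt{J2^{-\Lambda}})$, which is at most $\zeta$ for suitable $\ell$ and $\Lambda=O(B/J+\log(J\ell/\zeta))$.
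\end{proof}

\subsection{Estimating scores}

\begin{claim}\label{cl:estimator}
Let $0<\Delta\leq J$ and $\zeta>0$. There is a circuit whose measured output, on every $z$ and every $I$ with $|I|\leq J$, is within total variation distance $\zeta$ of that of a fixed $(J,\Delta)$-estimator. It makes $\tO(J/\Delta)$ calls to $P_{I,\lambda}$ for some $\lambda\in(0,1/J]$, and uses $\tO(1)$ other gates and ancillas.
\end{claim}

\begin{proof}
Let $q\in[8J,16J)$ be a power of two, let $\lambda=2\pi/q$, and write $s=s_I(z)$. Choose a uniform shift $k\in\Z_q$. One call to $P_{I,\lambda}$ and a known phase gate give the gate of Theorem~\ref{th:pe} for $s+k$. Estimate $s+k$ and subtract~$k$. Because $s+k$ is uniform, the error modulo $q$ has a distribution that does not depend on~$s$. With $q'=O(J/\Delta)$, the error is at most $\Delta/3$ with probability at least $8/\pi^2$.

Repeat this $O(\log(1/\zeta))$ times with independent shifts. Select the first estimate that is within circular distance $2\Delta/3$ of more than half of the estimates, or the very first estimate if there is none. This rule commutes with shifts of $\Z_q$, so the error of the selected estimate also has a distribution $\nu$ that does not depend on~$s$.

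Except with probability $\zeta$, more than half of the estimates are within $\Delta/3$ of~$s$. Then each of those qualifies for selection, and any estimate that qualifies is within $\Delta$ of~$s$. Output the representative in $(-q/2,q/2]$. Since $|s|+\Delta<q/2$, an error of size at most $\Delta$ causes no wrap-around. The output is therefore $\zeta$-close to that of the estimator whose noise is $\nu$ conditioned on $[-\Delta,\Delta]$. Holding the shifts in superposition and deferring measurements makes the circuit unitary.
\end{proof}

This also gives the tests of Section~\ref{sec:outer}. For a vote of $J$ classifiers, take $\Delta=\gamma J/5$ and $\zeta=1/(100K)$, and reject if the estimate is at most $\gamma J/4$. A test makes $\tO(1/\gamma)$ calls to~$P_{I,\lambda}$.

\subsection{Preparing quantum examples}

\begin{claim}\label{cl:examples}
The quantum examples for all $L$ runs of $\cW$ in one epoch can be supplied with error $\zeta$ using $\tO(n+LW+L^2)$ operations.
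\end{claim}

\begin{proof}
The vector $u$ is known classically at the start of the epoch. Merge repeated examples and let $p(z)\propto\sum_{i:z_i=z}w(u_i)$. Put $B=\Theta(W+\log(L/\zeta))$, and use Theorem~\ref{th:copies} to prepare $LB$ copies of $\sum_z\sqrt{p(z)}\ket z$.

Each round consumes $B$ copies. Let $I$ be the current list, let $v(z)=\eta(s_I(z)-\gamma|I|)$, and let $\theta(z)=\pi/4+v(z)$. Give each copy an ancilla $(\ket0+\ket1)/\sqrt2$, and multiply its two branches by $e^{-i\theta(z)}$ and $e^{i\theta(z)}$. This takes $P_{I,\eta}$, $P_{I,-\eta}$ and one-qubit gates. Since $|I|\leq L$ and $\eta\leq1/L$, Theorem~\ref{th:phase} does it for all $B$ copies with $\tO(B+L)$ operations.

Apply a Hadamard gate to each ancilla and measure it. Outcome $0$ multiplies the amplitude of $z$ by $\cos\theta(z)$. Since $|v(z)|\leq1/4$, this factor is positive and
\[
\cos^2\theta(z)=\frac{1-\sin(2v(z))}2\geq\frac14.
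\]
So each copy independently becomes, with probability at least $1/4$, a quantum example for the distribution of Step~\ref{st:weak}. By the Chernoff bound, every round gets at least $W$ of them except with probability $\zeta/2$. We allot the remaining $\zeta/2$ to the subroutines.
\end{proof}

\begin{theorem}\label{th:inner}
For $n\geq T$, Algorithm~\ref{alg:inner} can be implemented with error $\zeta$ using $\tO(W/\gamma^2+n/\gamma)$ operations. Apart from the base classifiers, it stores $\tO(n+W/\gamma)$ words.
\end{theorem}

\begin{proof}
In Step~\ref{st:estimate} at height $j$, run the $n$ circuits of Claim~\ref{cl:estimator} in lockstep. They make $\tO(2^j)$ layers of calls, and each layer costs $\tO(n+T)=\tO(n)$ by Theorem~\ref{th:phase}. There are $R/2^j$ nodes at each of the $H$ heights, so all estimates together cost $\tO(nR)=\tO(n/\gamma)$. By Claim~\ref{cl:examples}, the epochs and the runs of $\cW$ cost $\tO(R(n+LW+L^2))$. This is within the stated bound because $L^2\leq T\leq n$. Workspace is reused between subroutines, and the largest demand is $\tO(n+LW)$ words in Claim~\ref{cl:examples}.
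\end{proof}

\subsection{Filtering a classical sample}\label{sec:filter}

Rejection sampling from $Q_k$ may have to test about $1/\eps$ examples for each one that it keeps. Grover search on a block of $N$ examples needs only about $\sqrt N$ tests. Without QRAM, however, the obvious implementation reloads the block at each step and uses $N^{3/2}$ operations. We bring this down to $\tO(N)$.

\begin{theorem}\label{th:filter}
Let $U$ be a unitary that is controlled by an example $z$, acts on $\tO(1)$ ancillas starting in $\ket0$, and raises a flag qubit with probability $a(z)\in(0,1/2]$. Let $\mu=\E_\cD[a]$ and $Q(z)=a(z)\cD(z)/\mu$. For every integer $M\geq1$ there is a procedure, called a \emph{trial}, with the following properties.
\begin{enumerate}
\item It reads $N=M^2$ classical examples from $\cD$, makes $O(M)$ calls to $U$ and $U^\dagger$, prepares $O(N)$ copies of a state by Theorem~\ref{th:copies}, and uses $\tO(N)$ operations outside the calls.
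\item If the copies are exact, it succeeds with probability at least $\min(1,N\mu)/32$. On success it outputs one of the examples, whose distribution $\hat Q$ satisfies $\hat Q(z)\geq Q(z)/128$ for all~$z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the examples $z_1,\ldots,z_N$ for now. Let
\[
\ket\psi=\frac1{\sqrt N}\sum_i\ket{i,z_i}\ket0,\qquad\Psi=\ket\psi\bra\psi,\qquad\Pi=U^\dagger\,\Pi_{\rm flag}\,U,
\]
where $\Pi_{\rm flag}$ projects onto a raised flag. Write $p=\|\Pi\psi\|^2=\frac1N\sum_ia(z_i)=\sin^2\vartheta$, with $0<\vartheta\leq\pi/4$. The Grover iterate is $G=(\mathrm{Id}-2\Psi)(\mathrm{Id}-2\Pi)$.

\emph{The trial.} Let $\ell=64M$. Prepare $\ell M+1$ copies of $\ket\psi$, and take one as the work register. Choose $j\in\{0,\ldots,M-1\}$ uniformly and do the following $j$ times: apply $\mathrm{Id}-2\Pi$ to the work register, and then apply $e^{-i(\pi/\ell)\mathrm{SWAP}}$ between the work register and each of $\ell$ unused copies in turn. Finally apply $U$ and measure the flag and the index~$i$. If the flag is raised, output~$z_i$. Each partial swap costs $\tO(1)$ operations, so the first property holds.

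\emph{Upper bound on success.} If the steps $\mathrm{Id}-2\Pi$ were omitted, all registers would stay in $\ket\psi$ up to a global phase. Each such step moves this product state by $2\sqrt p$. The final amplitude of a raised flag is therefore at most $(2j+1)\sqrt p\leq2M\sqrt p$. Averaging over the examples,
\begin{equation}\label{eq:upper}
\Pr[\text{success}]\leq4\min(1,N\mu).
\end{equation}

\emph{Lower bound on success.} Imagine measuring every used copy with $\{\Psi,\mathrm{Id}-\Psi\}$. This does not affect the output distribution. We count only the branch in which all outcomes are~$\Psi$. On this branch a partial swap acts on the work register as $\cos(\pi/\ell)\,\mathrm{Id}-i\sin(\pi/\ell)\Psi$. Hence $\ell$ of them act as
\[
-\Psi+(1-\rho)(\mathrm{Id}-\Psi),\qquad\rho=1-\cos^\ell(\pi/\ell)\leq\frac{\pi^2}{2\ell}.
\]
One iteration thus acts as the contraction $G'=G-\rho(\mathrm{Id}-\Psi)G$. Both $G$ and $G'$ preserve the plane spanned by $\Pi\psi$ and $(\mathrm{Id}-\Pi)\psi$, and on this plane $-G$ is a rotation by~$2\vartheta$.

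Put $\alpha=\min(1,M\sqrt p)$. Telescoping and using $\vartheta\leq\frac\pi2\sqrt p$, we get
\begin{equation}\label{eq:drift}
\|(G')^j\psi-G^j\psi\|\leq\rho\sum_{k=1}^j\|(\mathrm{Id}-\Psi)G^k\psi\|=\rho\sum_{k=1}^j|\sin(2k\vartheta)|\leq\rho M\pi\alpha\leq\frac\alpha4.
\end{equation}
For the exact iterate, as in~\cite{BBHT},
\[
\E_j\|\Pi G^j\psi\|^2=\E_j\sin^2((2j+1)\vartheta)=\frac12-\frac{\sin(4M\vartheta)}{4M\sin(2\vartheta)}.
\]
If $M\sin(2\vartheta)\geq1$, this is at least~$1/4$. Otherwise $2M\vartheta<\pi/2$, and the inequality $\sin t\geq2t/\pi$ shows that it is at least $(4/\pi^2)M^2\vartheta^2\geq M^2p/4$. In both cases it is at least $\alpha^2/4$. By Eq.~\eqref{eq:drift} and the triangle inequality for the root mean square over $j$,
\[
\E_j\|\Pi(G')^j\psi\|^2\geq\alpha^2/16.
\]
The vector $\Pi(G')^j\psi$ is a multiple of $\Pi\psi$, so it yields index $i$ with conditional probability $a(z_i)/(Np)$. The trial therefore succeeds with index $i$ with probability at least
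\[
\frac{\min(1,Np)}{16}\cdot\frac{a(z_i)}{Np}=\frac{a(z_i)}{16\max(1,Np)}\geq\frac{a(z_i)}{16\big(1+\sum_{k\neq i}a(z_k)\big)}.
\]
Now average over the independent examples. Jensen's inequality gives, for every $z$,
\[
\Pr[\text{success with output }z]\geq\frac{Na(z)\cD(z)}{16(1+N\mu)}\geq\frac{\min(1,N\mu)}{32}\,Q(z).
\]
Summing over $z$ bounds the success probability. Dividing by Eq.~\eqref{eq:upper} gives $\hat Q\geq Q/128$.
\end{proof}

\subsection{The complete booster}

Fix
\begin{equation}\label{eq:n}
n=\Theta\left(\frac{d\log^2(1/\gamma)}{\gamma^2}+\log\frac K\delta\right)
\end{equation}
with a large enough constant. Then $n\geq(CHR)^2d\geq T$. Moreover, the two error terms in the second part of Theorem~\ref{th:vc}, with failure probability $\delta/(8K)$, add up to at most~$\beta/2$.

Let $U_k$ be the unitary that runs the tests of $g_1,\ldots,g_k$ on separate ancillas, computes $Y_k$, and raises a flag with probability $(Y_k\mathbf1_{Y_k<1}+\kappa)/2$. On example $z$ its flag probability is the $a_k(z)$ of Eq.~\eqref{eq:accept}. It has $\tO(1)$ ancillas, and consists of $\tO(1/\gamma)$ gates and calls to unitaries $P_{I,\lambda}$ with $|I|\leq T$ and $|\lambda|\leq1/|I|$.

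\begin{algorithm}[ht]
\caption{Quantum boosting without QRAM}\label{alg:main}
\begin{algorithmic}[1]
\Require A $\gamma$-weak learner $\cW$, a stream of classical examples from $\cD$, parameters $\eps,\delta$, and an integer $1\leq M\leq\lceil1/\sqrt\eps\rceil$.
\Ensure A hypothesis $h:\cX\to\{-1,1\}$.
\For{$k=0,\ldots,K-1$}
\State\label{st:filter} Run trials for $U_k$ (Theorem~\ref{th:filter}) on fresh examples, $T$ at a time, until $n$ have succeeded.
\State\label{st:inner} Run Algorithm~\ref{alg:inner} on the first $n$ outputs, repeating it until it produces a vote $g_{k+1}$.
\EndFor
\State \Return $h=\sign\big(\sum_{k=1}^K\sign(g_k)\big)$.
\end{algorithmic}
\end{algorithm}

The algorithm gives up if one execution of Step~\ref{st:filter} needs more than $C'n/(M^2\kappa)$ trials, or if Algorithm~\ref{alg:inner} has to be run more than $C'(K+\log(1/\delta))$ times in all. Here $C'$ is a large constant. We can now prove our main result.

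\begin{theorem}\label{th:main}
Let $\cW$ be a classical or quantum $\gamma$-weak learner for $\cC$, with cost $W$ and a hypothesis class of VC-dimension at most~$d$. Let $\eps,\delta\in(0,1/2)$. With $M=\lceil\min(1/\sqrt\eps,1/\gamma)\rceil$, Algorithm~\ref{alg:main} is an $(\eps,\delta)$-PAC learner for $\cC$ that uses no QRAM. It makes one pass over $\tO(d/(\eps\gamma^2))$ classical examples, runs $\cW$ at most $O(\log(1/(\eps\delta))/\gamma^2)$ times, and uses
\[
\tO\left(\frac W{\gamma^2}+\frac d{\sqrt\eps\,\gamma^3}+\frac d{\eps\gamma^2}\right)
\]
operations in total. Apart from the classical descriptions of the base classifiers, it stores $\tO(W/\gamma+d/\gamma^2+1/\gamma^4)$ words.
\end{theorem}

\begin{proof}
We analyze every allowed $M$, and substitute the stated value at the end.

\emph{Correctness.} Suppose first that the subroutines of Theorems~\ref{th:copies}, \ref{th:phase} and~\ref{th:inner} are exact, and that the algorithm never gives up. Condition on the stages before stage~$k$. The trials of stage $k$ are independent and identically distributed, so their first $n$ outputs are i.i.d.\ from a distribution $\hat Q_k\geq Q_k/128$. By Claim~\ref{cl:margin} and Theorem~\ref{th:vc}, except with probability $\delta/(8K)$,
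\[
\Pr_{Q_k}[yg_{k+1}(x)\leq\gamma/2]\leq128\Pr_{\hat Q_k}[yg_{k+1}(x)\leq\gamma/2]\leq128\beta=\frac1{10}.
\]
If this holds at every stage, then $h$ has error at most $\eps$ by Claim~\ref{cl:outer}.

Next consider the two budgets. Since $a_k\geq\kappa/2$ and $M^2\kappa\leq1$, each trial succeeds with probability at least $M^2\kappa/64$. By Claim~\ref{cl:halt}, each run of Algorithm~\ref{alg:inner} succeeds with probability at least $1/2$, given the past. Chernoff bounds show that each of the two budgets is exceeded with total probability at most~$\delta/8$.

Finally, the number of subroutine calls is polynomial in the parameters. We can therefore make their errors sum to at most $\delta/2$ at polylogarithmic cost. The overall failure probability is less than~$\delta$.

\emph{Complexity.} Step~\ref{st:inner} runs $\cW$ at most $O((K+\log(1/\delta))T)$ times in all. By Theorem~\ref{th:inner} it costs $\tO(W/\gamma^2+n/\gamma)$ operations.

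In Step~\ref{st:filter}, the $T$ trials of a batch run in lockstep, and those that have finished their iterations wait for the rest. A batch has $O(M)$ layers of calls to $U_k$ or $U_k^\dagger$, and hence $\tO(M/\gamma)$ layers of calls to some $P_{I,\lambda}$. By Theorem~\ref{th:phase}, each of the latter costs $\tO(T)$. The cost per trial is thus $\tO(M/\gamma+M^2)$. There are $\tO(n/(M^2\eps))$ trials in all; rounding up to whole batches is harmless because $T\leq n$. They read $\tO(n/\eps)$ examples. Altogether the algorithm uses
\begin{equation}\label{eq:general}
\tO\left(\frac W{\gamma^2}+\frac n\gamma+\frac n{\gamma\eps M}+\frac n\eps\right)
\end{equation}
operations. For the stated $M$, the third term is at most $n/(\gamma\sqrt\eps)+n/\eps$. Substituting Eq.~\eqref{eq:n} gives the claimed bound.

A batch of trials occupies $\tO(TM^2)=\tO(1/\gamma^4)$ words, and only its outputs are kept. Theorem~\ref{th:inner} accounts for the rest of the memory.
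\end{proof}

The last term in Theorem~\ref{th:main} is the only one that QRAM access to the sample would remove from our analysis.

\begin{corollary}\label{cor:qram}
With $M=\lceil1/\sqrt\eps\rceil$, all of Theorem~\ref{th:main} except the memory bound still holds, and only $\tO(W/\gamma^2+d/(\sqrt\eps\gamma^3))$ of the operations are evaluations of base classifiers. If the sample can be queried in superposition at unit cost, then this also bounds the total number of operations.
\end{corollary}

\begin{proof}
The last term of Eq.~\eqref{eq:general} pays for reading the blocks, preparing the copies of $\ket\psi$ and applying the partial swaps. None of these involves an evaluation. With superposition queries we can instead prepare $\ket\psi$ and reflect about it with $\tO(1)$ operations. The proof of Theorem~\ref{th:filter} then applies with $G'=G$, and a trial costs $\tO(M/\gamma)$.
\end{proof}

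\section{Optimality for small error}

An algorithm without QRAM pays for each example that it reads. We show that essentially $d/(\eps\gamma^2)$ examples can be necessary even if $W$ is about as small as~$d$. The lower bound holds for all learners, whether or not they use $\cW$ as a black box.

\begin{theorem}\label{th:lower}
Let $\gamma\leq1/100$ and let $k$ be a power of two. There is a class $\cC$ that has a $\gamma$-weak quantum learner with $W=k\cdot\mathrm{polylog}(k/\gamma)$ and $d=O(k\log(1/\gamma))$, such that every $(\eps,\delta)$-PAC learner for $\cC$ with $\eps\leq1/8$ and $\delta\leq1/100$ needs $\Omega(k/(\eps\gamma^2))$ classical examples.
\end{theorem}

\begin{proof}
Take a prime $p\in[1/(512\gamma^2),1/(256\gamma^2)]$ and a power of two $N\in(p/4,p/2)$. Let $\cC$ consist of all $\pm1$-valued functions on $[k]\times[N]$. Its VC-dimension is $kN=\Omega(k/\gamma^2)$. Ehrenfeucht et al.~\cite{EHKV} showed that, for such $\eps$ and $\delta$, learning a class of VC-dimension $kN$ takes $\Omega(kN/\eps)$ examples, whatever the learner's computational power. It remains to construct the weak learner. We first let it output a function $\bar h$ with values in $[-1,1]$, and bound the expected correlation $\E\sum_xD(x)f(x)\bar h(x)$.

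\emph{The case $k=1$.} Encode the pairs $(x,y)$ as distinct elements $[x,y]$ of~$\Z_p$. A quantum example is then a unit vector $\psi\in\mathbb R^p$ with nonnegative entries. For $\alpha,\alpha'\in\Z_p$, let $\chi(t)=e^{2\pi i(\alpha t^2+\alpha't)/p}$. For fixed $\alpha$, the $p$ vectors $\chi/\sqrt p$ form an orthonormal basis. Choose $\alpha$ uniformly and measure one example in this basis. The pair $(\alpha,\alpha')$ appears with probability $|\langle\chi,\psi\rangle|^2/p^2$. Put
\[
S=\frac1{\sqrt p}\sum_t\overline{\chi(t)},\qquad\bar h(x)=\frac12\,\mathrm{Re}\Big(\big(\chi([x,1])-\chi([x,-1])\big)S\Big).
\]
If $\alpha\neq0$, then $S$ is a normalized Gauss sum and $|S|=1$. If $\alpha=0$, then $S=0$ or $\chi$ is constant. So $|\bar h|\leq1$ in all cases.

For uniform $(\alpha,\alpha')$, the mean of $\chi(t_1)\chi(t_2)\overline{\chi(t_3)\chi(t_4)}$ is $1$ if $\{t_1,t_2\}=\{t_3,t_4\}$ as multisets, and $0$ otherwise. Expanding $|\langle\chi,\psi\rangle|^2$, we find that the measured $\chi$ satisfies
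\[
\E[\chi(t)S]=\frac{1+\psi_t\|\psi\|_1-\psi_t^2}{\sqrt p}.
\]
Let $c=\sum_xD(x)^2$. By Cauchy--Schwarz, the expected correlation is
\[
\frac{\sum_xD(x)^{3/2}\sum_xD(x)^{1/2}-c}{2\sqrt p}\geq\frac{1-c}{2\sqrt p}.
\]
Alternatively, we can measure the example in the computational basis, and let $\bar h$ equal the observed label at the observed point and $0$ elsewhere. This has expected correlation~$c$. Choosing between the two methods with a fair coin gives at least $1/(4\sqrt p)$.

\emph{General $k$.} Take $k$ examples and measure the first coordinate of each. This leaves quantum examples for the conditional distributions on the blocks $\{j\}\times[N]$. On each block that was hit, apply the above to its first example. On the other blocks set $\bar h=0$. If block $j$ has probability $\pi_j$, then the expected mass of the missed blocks is $\sum_j\pi_j(1-\pi_j)^k\leq\sum_j\pi_je^{-k\pi_j}\leq1/e$. The expected correlation is therefore at least $(1-1/e)/(4\sqrt p)>0.15/\sqrt p$.

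Output $h=\sign(\bar h-\tau)$ for a uniform $\tau\in[-1,1]$, which preserves the expected correlation. Rounding $\bar h$ and $\tau$ to $O(\log p)$ bits, and approximating each measurement (a quadratic phase and a Fourier transform over $\Z_p$) with $\mathrm{polylog}(kp)$ gates, leaves correlation at least $1/(8\sqrt p)\geq2\gamma$. This is the guarantee of Definition~\ref{def:weak}. Each $h$ is described by $O(k\log p)$ bits, which bounds~$d$.
\end{proof}

For these weak learners, Theorem~\ref{th:main} reads $\tO(k/(\eps\gamma^2))$ examples, and for $\eps\leq\gamma^2$ it uses $\tO(k/(\eps\gamma^2))$ operations in total. Up to logarithmic factors, its sample size is therefore optimal for all $\eps\leq1/8$, and its complexity is optimal for $\eps\leq\gamma^2$.

\section{Future work}

We end with some questions that our analysis does not answer.
\begin{itemize}
\item Can Eq.~\eqref{eq:ours} be reached without QRAM by a booster that outputs a single majority vote?
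\item Our copies of data states wait in memory until they are used. What is the best complexity if every qubit is charged for every time step, as it would be under active error correction?
\item Can the $1/\gamma^4$ term in the memory bound be reduced at no cost in operations?
\item The weak learner of Theorem~\ref{th:lower} relies on quantum examples. What is the optimal complexity without QRAM when $W$ is close to $d$ and the weak learner uses classical examples?
\item Does a similar result hold in the agnostic setting, or under malicious noise?
\end{itemize}

\end{document}
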